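# A Short Analysis of Budgeted Improving Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a budgeted improving bandit, the agent may retrain its model at most $M$ times, and later retrainings remove more noise or bias. We give a short, self-contained proof of the main regret bound of Tullii, Merlis and Perchet for this problem, with their algorithm and their tuning. The proof rests on one observation: their schedule keeps the variance at round $t$ below a fixed multiple of $1/t$. The gap of the arm played then decays like $1/t$, and these gaps add up to a harmonic sum. The same observation treats their second model, and one change of measure gives the lower bounds for both.

## 1 Introduction

A deployed learning system improves when it is retrained, but its owner can afford only a few retrainings. Early ones pay off for longer, while late ones draw on more data. Tullii, Merlis and Perchet [2025], abbreviated TMP below, express this tension through two bandit models. With Improvable Arms (BIB-IA), retraining raises all the means and lowers the noise. With Decreasing Biases (BIB-DB), it shrinks a bias in the observations.

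Their main result, Theorem 1 of their paper, bounds the regret of Successive Elimination in BIB-IA. Its proof splits the regret by arm and then by epoch, recombines the pieces by Jensen's inequality, and balances the resulting terms in two parameter regimes. We show that none of these steps is needed. It is enough to look, at each round $t$, at the samples collected since round $t/2$.

### 1.1 Outline and contributions

Our theorems are numbered as in TMP.

- **BIB-IA.** We prove Theorem 1 in an explicit and sharper form, using one Gaussian integral, one counting lemma and one harmonic sum. The lower bound (Theorem 2) follows from the pigeonhole principle and Cauchy–Schwarz, with no divergence decomposition and no optimization over schedules.
- **BIB-DB.** The same lemmas give Theorems 3 and 4. The upper bound improves by a factor $MK$. In the lower bound, a simulation argument replaces the computation of conditional Gaussian laws and avoids the logarithm lost in the original proof.

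Up to logarithms, powers of $M$ and additive terms independent of $T$, the bounds also match in the number of arms $K$, a question that TMP leave open. Remarks 1–3 compare our statements with theirs.

Section 2 gives the setting, and Sections 3 and 4 treat the two models. Complete proofs are in Appendices A and B. They use no result of TMP.

### 1.2 Related Work

The models, estimators and schedules are those of TMP, and we know of no other proof of their theorems. Successive Elimination is due to Even-Dar et al. [2006], and the bound on the gap of a surviving arm is a textbook argument [Slivkins, 2019]. The cancellation of common shifts under equal sampling is discussed by Srisawad et al. [2024].

The closest idea to ours appears in Roychowdhury et al. [2025]. They study best-arm identification with variance $\sigma^2/t$ and obtain confidence radii of order $1/t$. TMP relate that model to the case $M=T$. Our observation is that the same picture holds for every $M$, after rescaling the variance.

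Recursive grids come from batched bandits [Perchet et al., 2016, Gao et al., 2019]. Our lower bounds borrow from Gao et al. the comparison of an adaptive grid with a fixed one, and from Auer et al. [2002] the reference instance with equal means. Changing measure on an event of limited information goes back to Lai and Robbins [1985]; see Huang et al. [2026] for a recent version. Lemma 1 is an instance of the method of mixtures [Robbins and Siegmund, 1970, de la Peña et al., 2004].

## 2 Setting

There are $K\ge2$ arms, $T\ge2$ rounds and a budget $M\ge1$. Arm $i$ has initial mean $\mu(i)$ and gap $\Delta_i=\mu(i^*)-\mu(i)\le D$, where $i^*$ is a best arm. At each round $t$ the agent may first retrain once, and then plays an arm $i_t$.

The retraining times are $\hat t_1,\dots,\hat t_M$, with $\hat t_j=\infty$ for an unused retraining. We set $\hat t_0=1$. *Epoch* $j$ consists of the rounds played after exactly $j$ retrainings. For a round $t$ in epoch $j$ we write $\ell_t=\hat t_j$. Each epoch has a noise scale $s_j\ge0$, fixed when the epoch starts.

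**Assumption 1.** For a known $\alpha\in[0,1]$, we have $s_j\le\hat t_j^{-\alpha/2}$ for all $j$.

**Improvable Arms (BIB-IA).** In epoch $j$ the agent receives and observes
$$r_t=\mu(i_t)+c_1+\dots+c_j+s_j\xi_t .$$
The increments $c_j\in[0,\bar c]$ are unknown, and $\bar c$ is known. Given the past and $i_t$, the noise $\xi_t$ is centered and $\sigma$-subgaussian.

**Decreasing Biases (BIB-DB).** In epoch $j$ the agent receives $\mu(i_t)+\varepsilon_t$ but observes
$$o_t=\mu(i_t)+\varepsilon_t+s_j\xi_j(i_t).$$
The biases $\xi_j(i)$ are drawn once, at the start of the epoch. Given everything that precedes them, $\xi_j(i)$ and $\varepsilon_t$ are centered and respectively $\sigma$- and $\phi$-subgaussian.

The benchmark always plays $i^*$ and retrains at rounds $1,\dots,M$. The regret is therefore
$$\mathcal R_T=\sum_{t=1}^T\Delta_{i_t}+\sum_{t=1}^T\sum_{j=1}^M c_j\mathbb 1\{j\le t<\hat t_j\},\tag{1}$$
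where the second sum is absent in BIB-DB.

TMP assume that rewards are bounded by $R$, so that $D\le2R$. We use only the bound on the gaps. As in TMP, the lower bounds use *Gaussian instances*: all noises and biases are independent Gaussians of variance $\sigma^2$ or $\phi^2$, and $s_j=\hat t_j^{-\alpha/2}$. (To obtain the strict inequality $s_0<1$ of TMP, halve every $s_j$, which amounts to halving $\sigma$.)

**Notations.** We write $x\vee y=\max\{x,y\}$, $\beta(j)=\sum_{h=0}^{j-1}\alpha^h$ and $\kappa(j)=\sum_{h=0}^{j-1}(\alpha/2)^h$. As in TMP, asymptotic notation refers to $T\to\infty$ and allows problem-dependent constants, and $\tilde{\mathcal O}$ hides powers of $\log T$.

## 3 Budgeted Improving Bandits with Improvable Arms (BIB-IA)

Give round $t$ the weight $w_t=\ell_t^\alpha/\sigma^2$. Let $W(i)$ and $S(i)$ be the sums of $w_t$ and of $w_tr_t$ over the past pulls of arm $i$. The confidence bounds of TMP are
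$$\frac{S(i)}{W(i)\vee1}\pm2\sqrt{\frac{L}{W(i)\vee1}},\qquad L=\log(4KT^{5+\alpha}).\tag{2}$$
The weights are random, so we use a self-normalized inequality.

**Lemma 1.** *Let $X_1,\dots,X_n$ be adapted to a filtration $(\mathcal F_k)$. Suppose that $\mathbb E[e^{\theta X_k}\mid\mathcal F_{k-1}]\le e^{\theta^2v_k/2}$ for all real $\theta$, where the variance proxy $v_k\ge0$ is $\mathcal F_{k-1}$-measurable. Put $Z=\sum_kX_k$ and $V=\sum_kv_k$. For all constants $v,L>0$,*
$$\mathbb P\big(|Z|>2\sqrt{LV}\ \text{ and }\ v\le V\le Tv\big)\le Te^{-L}.$$

> **Algorithm 1** (Successive Elimination; Algorithm 2 of TMP).
> The input is a list of designated times $\tilde t_1,\dots,\tilde t_M$. All arms start active. Repeat until the horizon is reached:
>
> 1. Play every active arm once. These rounds form a *loop*.
> 2. Deactivate each arm whose upper confidence bound is below the lower confidence bound of some active arm.
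> 3. Let $t$ be the next round. Retrain if the number of past retrainings is less than the number of designated times that are at most $t$.

If several designated times fall in one loop, step 3 serves them after consecutive loops. TMP do not discuss this case, which does not arise when $\alpha>0$ and $T$ is large.

The next lemma is the key observation. We use it with $a=\alpha$ here and with $a=\alpha/2$ in Section 4.

**Lemma 2.** *Let $a\in[0,1]$, $\lambda>0$, $\tilde t_0=1$ and $\tilde t_{j+1}=\lambda\tilde t_j^{\,a}$. Suppose that $\Lambda:=T/\tilde t_M^{\,a}\ge\lambda$. For every round $t\ge8K$, the loops of Algorithm 1 contained in $[t/2,t)$ cover at least $t/4$ rounds, and each of these rounds $p$ satisfies*
$$\ell_p^{\,a}\ge\frac{t}{2\Lambda}.$$

The tuning of TMP is $\tilde t_j=\lambda^{\beta(j)}$, where
$$A=8\sigma\sqrt{KL},\qquad c^*=A\Big(\frac T{M^2}\Big)^{\frac{1/2-\beta(M)}{\beta(M+1)}},\qquad\lambda=\Big(\frac{A^2T}{M^2(c^*\vee\bar c)^2}\Big)^{\frac1{(2+\alpha)\beta(M)}}.\tag{3}$$

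**Theorem 1.** *Let*
$$B=\max\Big\{AM\big(T/M^2\big)^{\frac1{2\beta(M+1)}},\ (A^2T)^{\frac1{2+\alpha}}(\bar cM)^{\frac\alpha{2+\alpha}}\Big\}.$$
*With probability at least $1-1/T$, Algorithm 1 with the bounds (2) and the tuning (3) satisfies*
$$\mathcal R_T\le(1+3\log T)B+4KD(2\vee\sigma^2)+\bar cM^2K.\tag{4}$$
*In particular,*
$$\mathcal R_T=\tilde{\mathcal O}\Big(K^{\frac32+\frac1{2\beta(M)(2+\alpha)}}M^{1+\frac1{\beta(M+1)}}\max\big\{T^{\frac1{2\beta(M+1)}},\ \bar c\,T^{\frac1{2+\alpha}}\big\}\Big).\tag{5}$$

*Sketch of proof.* (The full proof is in Appendix A.1.1.) By Lemma 2, an arm active at round $t$ has total weight at least $t^2/(8K\sigma^2\Lambda)$. Its gap is then at most $3A\sqrt\Lambda/t$, and the tuning gives $A\sqrt\Lambda=B$. Summing over $t$ gives $3B\log T$. The delay in retraining costs $B$ more, up to rounding. □

**Remark 1.** Bound (5) is the statement of TMP. It follows from (4) because $A=\tilde{\mathcal O}(\sqrt K)$. If $\bar c\le c^*$, then $B$ equals its first term. If $\bar c\ge1$, then $\bar c^{\alpha/(2+\alpha)}\le\bar c$. In the remaining case the two powers of $\bar c$ differ by a factor independent of $T$, which the proof of TMP also absorbs. The leading factor $\sqrt K$ in (4) is already visible in an intermediate step of their proof.

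The exponents of $T$, $K$, $\sigma$ and $\bar c$ in $B$ cannot be improved.

**Theorem 2.** *Suppose that $T\ge K^{\beta(M+1)}$ and $\sigma^2KT\ge\bar c^2(2M)^{2+\alpha}$. For every randomized strategy, with retraining times chosen adaptively, some Gaussian instance with gaps at most $\sigma/2$ has*
$$\mathbb E\mathcal R_T\ge\frac1{700}\max\Big\{\frac{\sigma\sqrt K}{(M+1)^2}T^{\frac1{2\beta(M+1)}},\ (\sigma^2KT)^{\frac1{2+\alpha}}\,\bar c^{\frac\alpha{2+\alpha}}\Big\},$$
*where the second term is omitted if $\bar c=0$.*

**Remark 2.** These are the rates of TMP in $T$ and $\bar c$. They place the prefactor $(\sigma\sqrt K/(M+1))^{2/(2+\alpha)}$ before both terms. Our dependence on $M$ is better in the second term and worse in the first.

Their prefactor cannot hold for the first term with an absolute constant. Take $\alpha>0$, $\bar c=0$, $D\le1$ and $\sigma=T^{-1/(2\beta(M+1))}$. Then (4) gives polylogarithmic expected regret, whereas their expression is a positive power of $T$.

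## 4 Budgeted Improving Bandits with Decreasing Biases (BIB-DB)

Here TMP take $\lambda=T^{1/\kappa(M+1)}$ and $\tilde t_j=\lambda^{\kappa(j)}$ for $0\le j\le M+1$. Put $\gamma_j=(\tilde t_{j+1}-\tilde t_j)/K-1$.

Their estimator keeps the first $g_j=\lfloor\gamma_j\rfloor$ observations of each arm in epoch $j$. At the end of a loop, all active arms have the same number $N_j$ of kept observations from epoch $j$. Let $\bar o_j(i)$ be their average for arm $i$, and set
$$\pi_j=\frac1{\sigma^2\hat t_j^{-\alpha}+\phi^2/N_j},\qquad\Pi=\sum_j\pi_j,\qquad\hat r(i)=\frac1\Pi\sum_j\pi_j\bar o_j(i).$$
The sums run over the epochs up to the current one, $J$. The confidence bounds are $\hat r(i)\pm q_J/\sqrt\Pi$, for constants $q_0,\dots,q_M$.

**Theorem 3.** *Suppose that $\gamma_j\ge1$ and $2\sqrt{\log(K^2T^4)}\le q_j\le q$ for all $j$. With probability at least $1-1/T$, Algorithm 1 satisfies*
$$\mathcal R_T\le8q\,\sigma T^{\frac1{\kappa(M+1)}}\log T+32q\,\phi\sqrt{KT}+8KD.$$

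*Sketch of proof.* (The full proof is in Appendix B.1.1.) By Lemma 2, an arm active at round $t$ has at least $t/(16K)$ kept observations whose bias has scale at most $2\sigma\lambda/t$. Its gap is therefore at most a constant times $q(\sigma\lambda/t+\phi\sqrt{K/t})$. □

**Remark 3.** The condition $\gamma_j\ge1$ holds for large $T$ when $\alpha>0$. When $\alpha=0$, the claimed rate is linear and there is nothing to prove.

TMP use $q_j=R\sqrt{32\log(4\gamma_jK^2T^4)/(\sigma^2+\phi^2)}$. This choice is covered whenever $\sigma,\phi\le2R$, and by Hoeffding's lemma such parameters are valid for noises and biases bounded by $2R$. For larger $\sigma$ or $\phi$ we make no claim about their radii, and take $q_j=2\sqrt{\log(K^2T^4)}$ instead. In both cases the regret is $\tilde{\mathcal O}(\sigma T^{1/\kappa(M+1)}+\phi\sqrt{KT})$.

**Theorem 4.** *Let $T\ge K$. For every randomized strategy, even one that observes all arms at every round, some Gaussian instance with gaps at most $(\sigma\vee\phi)/2$ has*
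$$\mathbb E\mathcal R_T\ge\frac1{350}\max\Big\{\frac{\sigma T^{1/\kappa(M+1)}}{(M+1)^{5/2}},\ \phi\sqrt T\Big\}.$$
*Under bandit feedback, $\phi\sqrt T$ can be replaced by $\phi\sqrt{KT}$.*

## 5 Conclusion

The schedules of TMP make $M$ retrainings act like a continuous improvement at rate $1/t$. What improves is the variance in BIB-IA and the bias in BIB-DB. With this view, both upper bounds reduce to a sum over rounds. The optimal dependence on $M$ remains open.

## A BIB-IA Model

### A.1 Proofs of Section 3

#### A.1.1 Proof of Theorem 1

**The tuning.** Since $\beta(j+1)=1+\alpha\beta(j)$, we have $\tilde t_{j+1}=\lambda\tilde t_j^\alpha$. Put $c=c^*\vee\bar c$ and $\Lambda=T/\tilde t_M^\alpha$. The definition of $\lambda$ reads $\tilde t_M^{2+\alpha}=A^2T/(cM)^2$, so
$$A\sqrt\Lambda=cM\tilde t_M=(A^2T)^{\frac1{2+\alpha}}(cM)^{\frac\alpha{2+\alpha}}=B.\tag{6}$$
For the last equality, note that $c=c^*$ gives $\lambda=\lambda_*:=(T/M^2)^{1/\beta(M+1)}$ and $cM\tilde t_M=AM\sqrt{\lambda_*}$, which is the first term of $B$. In general $\lambda\le\lambda_*$, so $\lambda\tilde t_M^\alpha=\lambda^{\beta(M+1)}\le T/M^2$. Thus $M^2\lambda\le\Lambda$, and Lemma 2 applies with $a=\alpha$.

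**Surviving arms.** Retraining happens only between loops. After $n$ loops, all active arms therefore have the same weight $W\in[n/\sigma^2,Tn/\sigma^2]$, and
$$S(i)=W\mu(i)+C+Z(i).$$
Here $C$ collects the increments $c_j$ and does not depend on $i$, while $Z(i)$ is the weighted noise of the first $n$ pulls of $i$. The term of round $t$ in $Z(i)$ has variance proxy $w_t^2\sigma^2\ell_t^{-\alpha}=w_t$.

Apply Lemma 1 with $v=n/\sigma^2$ to every pair $(i,n)$. With probability at least $1-KT^2e^{-L}\ge1-1/T$, we have $|Z(i)|\le2\sqrt{LW}$ for all active arms after all loops. We work on this event.

By (2), arm $i$ is deactivated exactly when $S(k)-S(i)>4\sqrt{L(W\vee1)}$ for some active $k$. Hence $i^*$ is never deactivated. If $W\ge1$ and $i$ survives, taking $k=i^*$ gives
$$\Delta_i\le8\sqrt{L/W}.\tag{7}$$

**The harmonic sum.** Let $t\ge t_0:=4K(2\vee\sigma^2)$. By Lemma 2, at least $t/(4K)$ completed loops have weight at least $\sigma^{-2}\big(1\vee\frac t{2\Lambda}\big)$ each. At the last test before round $t$, therefore, $W\ge1$ and $W\ge t^2/(8K\sigma^2\Lambda)$. Arm $i_t$ survived that test, so (6) and (7) give
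$$\Delta_{i_t}\le\frac{\sqrt8\,A\sqrt\Lambda}{t}\le\frac{3B}t .$$
The first sum in (1) is thus at most $t_0D+3B\log T$.

**The delay.** Once all designated times have passed, one pending retraining is served after each loop. So at most $\tilde t_M+MK$ rounds precede the last retraining, and each adds at most $\bar cM$ to the second sum in (1). By (6), that sum is at most $B+\bar cM^2K$. This proves (4), and (5) follows as in Remark 1. □

**Remark 4.** The factor $\log T$ in (4) can be removed. If $j$ is the largest index with $\tilde t_j\le t/2$, the proof of Lemma 2 gives $W\ge t\,\tilde t_j^\alpha/(4K\sigma^2)$, hence $\Delta_{i_t}\le2A(t\,\tilde t_j^\alpha)^{-1/2}$. These bounds sum to at most $4AM\sqrt{2\lambda}+4A\sqrt\Lambda\le10B$. Also, if no two designated times share a loop, the term $\bar cM^2K$ improves to $\bar cMK$.

#### A.1.2 Proof of Theorem 2

Both lower bounds use the next two lemmas. Fix a strategy, and let $\mathbb P_0$ be the law of the interaction when all initial means are zero.

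**Lemma 3.** *Suppose that each observation belongs to an arm $i$ and, given the past, is Gaussian with mean $\mu(i)$ plus a shift. Suppose that the arm, the shift and the variance are determined by the past, including the agent's choices. Let $I_k$ be the sum of the inverse variances of the observations of arm $k$ in the first $n$ rounds.*

*If $\mathbb P_0(\sum_kI_k\le KI)\ge p$ for a constant $I>0$, then raising the mean of a suitable arm to $\Delta=1/(2\sqrt I)$ gives*
$$\mathbb E\sum_{t\le n}\Delta_{i_t}\ge\frac{p^2n}{175\sqrt I}.$$

**Lemma 4.** *Let $a\in[0,1]$ and $\rho=T^{1/(1+a+\dots+a^M)}$. There is a deterministic $x\ge1$ such that $n=\lfloor\rho x^a\rfloor$ satisfies $n\le T$ and $\mathbb P_0(\ell_n\le x)\ge1/(M+1)$.*

Take $c_j=\bar c$ for all $j$. In BIB-IA we have $\sum_kI_k\le n\ell_n^\alpha/\sigma^2$, and both sums in (1) are nonnegative. Suppose that $\mathbb P_0(\ell_n\le x)\ge p$, where $K\le n\le T$ and $x\ge1$. Lemma 3 with $I=nx^\alpha/(K\sigma^2)$ then gives an instance with gaps at most $\sigma/2$ and
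$$\mathbb E\mathcal R_T\ge\frac{p^2\sigma}{175}\sqrt{\frac{Kn}{x^\alpha}}.\tag{8}$$

For the first term of the theorem, take $x$ and $n$ from Lemma 4 with $a=\alpha$. Then $\rho=T^{1/\beta(M+1)}\ge K$, so $n\ge K$ and $n/x^\alpha\ge\rho/2$. Apply (8) with $p=1/(M+1)$.

For the second term, let $x=(\sigma^2KT/\bar c^2)^{1/(2+\alpha)}\ge2M$. We must show that the regret is at least $\bar cx/700$ on some instance.

- If $\mathbb P_0(\ell_T\le x)\ge1/2$, this is (8) with $n=T$ and $p=1/2$.
- Otherwise, with $\mathbb P_0$-probability at least $1/2$, some retraining occurs after time $x$. Each round in $[M,x]$ then costs at least $\bar c$, and there are at least $x/2$ such rounds. Hence $\mathbb E_0\mathcal R_T\ge\bar cx/4$. □

### A.2 Proofs of Lemmas of Section 3

#### A.2.1 Proof of Lemma 1

Successive conditioning gives $\mathbb E\,e^{\theta Z-\theta^2V/2}\le1$ for every $\theta$. Averaging over $\theta\sim\mathcal N(0,1/v)$ yields
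$$\mathbb E\Big[\sqrt{\frac v{v+V}}\,\exp\Big(\frac{Z^2}{2(v+V)}\Big)\Big]\le1.$$
On the event in the statement, the square root is at least $(1+T)^{-1/2}\ge1/T$, and the exponent is at least $Z^2/(4V)>L$. Markov's inequality finishes the proof. □

#### A.2.2 Proof of Lemma 2

The interval $[t/2,t]$ contains at least $t/2$ rounds. The loops contained in $[t/2,t)$ cover all of them, except possibly those in the loop of $\lceil t/2\rceil$ or in the loop of $t$. This excludes at most $2K\le t/4$ rounds.

Let $j\le M$ be the largest index with $\tilde t_j\le t/2$. Every covered round $p$ has $\ell_p\ge\tilde t_j$. This is trivial for $j=0$, and otherwise step 3 retrains the first time it finds that $\tilde t_j$ has been reached.

If $j<M$, then $t/2<\tilde t_{j+1}=\lambda\tilde t_j^{\,a}\le\Lambda\tilde t_j^{\,a}$. If $j=M$, then $t/2\le T=\Lambda\tilde t_j^{\,a}$. In both cases $\ell_p^{\,a}\ge t/(2\Lambda)$. □

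#### A.2.3 Proof of Lemma 3

Let $F_k$ be the event that $I_k\le4I$ and that arm $k$ is played at most $n/2$ times in the first $n$ rounds. When $\sum_kI_k\le KI$, at most $K/4$ arms violate the first condition, and at most one violates the second. So at least $3K/4-1\ge K/4$ of the events $F_k$ occur. It follows that $\mathbb P_0(F_k)\ge p/4$ for some $k$.

Let $\mathbb P_\pm$ be the laws of the first $n$ rounds when $\mu(k)=\pm\Delta$ and the other means are zero. Their densities with respect to $\mathbb P_0$ are
$$G_\pm=\exp(\pm\Delta Y-\Delta^2I_k/2),$$
where $Y$ is the sum of (observation − shift)/variance over the observations of arm $k$. On $F_k$ we have $G_+G_-=e^{-\Delta^2I_k}\ge1/e$. By Cauchy–Schwarz,
$$\frac{p^2}{16}\le\mathbb P_0(F_k)^2\le e\Big(\mathbb E_0\big[\mathbb 1_{F_k}\sqrt{G_+G_-}\big]\Big)^2\le e\,\mathbb P_+(F_k)\,\mathbb P_-(F_k)\le e\,\mathbb P_+(F_k).$$
Under $\mathbb P_+$, the event $F_k$ forces $\sum_{t\le n}\Delta_{i_t}\ge n\Delta/2$. The expectation is therefore at least $p^2n/(64e\sqrt I)$, and $64e<175$. □

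#### A.2.4 Proof of Lemma 4

Put $x_0=1$ and $x_{j+1}=\rho x_j^a$. This sequence is nondecreasing, and $x_{M+1}=T$. In every run, one of the $M+1$ disjoint intervals $(x_j,x_{j+1}]$ contains no retraining. So some fixed $j$ has this property with probability at least $1/(M+1)$. Take $x=x_j$. □

## B BIB-DB Model

### B.1 Proofs of Section 4

#### B.1.1 Proof of Theorem 3

The designated times are at least $2K$ apart, so $\tilde t_j\le\hat t_j\le\tilde t_j+K$. Hence epoch $j$ has at most $K(\gamma_j+2)\le4Kg_j$ rounds. If $j<M$, it has at least $K\gamma_j$ rounds, so $N_j=g_j$ once it is over.

**Surviving arms.** Fix an arm $i$, a current epoch $J$ and a value of $N_J$ in $\{1,\dots,g_J\}$. There are at most $KT$ such choices. All the $N_j$ are now fixed, so each $\pi_j$ is known when epoch $j$ starts. We have
$$\Pi\big(\hat r(i)-\mu(i)\big)=\sum_{j\le J}\pi_j\Big(s_j\xi_j(i)+\frac1{N_j}\sum_t\varepsilon_t\Big),$$
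where the inner sum runs over the first $N_j$ pulls of $i$ in epoch $j$. List the terms on the right in the order in which they are drawn, replacing by zero any term that is never reached. Their coefficients are predictable. When all are reached, their variance proxies add up to
$$\sum_j\pi_j^2\big(\sigma^2\hat t_j^{-\alpha}+\phi^2/N_j\big)=\Pi.$$
Moreover, $v\le\Pi\le Tv$ for the constant $v=\sum_j(\sigma^2+\phi^2/N_j)^{-1}$.

Apply Lemma 1 with $L=\log(K^2T^4)$ and take a union bound. With probability at least $1-1/T$, every confidence interval contains its mean. On this event $i^*$ is never deactivated, and every surviving arm has $\Delta_i\le4q/\sqrt\Pi$.

**The sum over rounds.** Let $t\ge8K$, and consider the last test before round $t$. Apply Lemma 2 with $a=\alpha/2$ and $\Lambda=\lambda$. Let $h_j$ be the number of covered rounds in epoch $j$, and let $H=\{j:h_j>0\}$. For $j\in H$,
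$$\sigma\hat t_j^{-\alpha/2}\le b:=\frac{2\sigma\lambda}t,\qquad N_j\ge\min\Big\{\frac{h_j}K,\,g_j\Big\}\ge\frac{h_j}{4K}.$$
Thus $N:=\sum_{j\in H}N_j\ge t/(16K)$, and
$$\Pi\ge\sum_{j\in H}\frac{N_j}{b^2N_j+\phi^2}\ge\frac N{b^2N+\phi^2}.$$
It follows that
$$\Delta_{i_t}\le4q\Big(b+\frac\phi{\sqrt N}\Big)\le\frac{8q\sigma\lambda}t+16q\phi\sqrt{\frac Kt}.$$
Sum over $t\ge8K$, and charge $D$ to each earlier round. □

#### B.1.2 Proof of Theorem 4

**The bias term.** Consider the experiment that reveals $\mu(i)+s_j\xi_j(i)$ for every arm at the start of epoch $j$, and nothing else. Any full-information strategy can be run in this experiment by drawing its own noises $\varepsilon$. The joint law of its actions and retraining times is unchanged, so it suffices to bound its regret there.

In this experiment, $I_k\le(M+1)\ell_n^\alpha/\sigma^2$ for each $k$. Take $x$ and $n$ from Lemma 4 with $a=\alpha/2$, so that $\rho=T^{1/\kappa(M+1)}$. Lemma 3 with $I=(M+1)x^\alpha/\sigma^2$ and $p=1/(M+1)$ gives an instance with gaps at most $\sigma/2$ and
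$$\mathbb E\mathcal R_T\ge\frac{\sigma n}{175(M+1)^{5/2}x^{\alpha/2}}\ge\frac{\sigma\rho}{350(M+1)^{5/2}}.$$

**The noise term.** Now reveal the observations without their biases, and let the strategy draw its own biases. Then $\sum_kI_k$ equals $KT/\phi^2$ under full information, and $T/\phi^2$ under bandit feedback. Lemma 3 with $n=T$ and $p=1$ gives the lower bounds $\phi\sqrt T/175$ and $\phi\sqrt{KT}/175$ respectively. In both cases the gaps are at most $\phi/2$. □
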